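# Personalized Dose Finding over Many Visits: The Minimax Rate and the Price of Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Drugs such as warfarin are dosed repeatedly, in patients whose condition is only partly measured. We determine how well a personalized regime for $T$ visits can be learned from a trial that randomizes a continuous dose at each visit. We assume only that each transition of the patient's hidden condition depends directly on at most $m$ doses, and is Lipschitz in them in total variation. No outcome model or Markov property is needed. Against $\alpha$-Hölder rules of $d$ covariates, the minimax regret is of exact order $n^{-1/(2+m+d/\alpha)}$ for every $T$. We then replace the nonconvex optimization of outcome weighted learning by a linear program, whose regret is $n^{-1/(2+m+md/\alpha)}$ up to logarithms. For $m=1$, any fixed number of visits can thus be handled in polynomial time with the single-visit exponent. For $m\ge2$, no efficient statistical query algorithm attains the minimax exponent. The linear program has the best exponent among such algorithms whenever $\alpha\ge 2d/(d+1)$, and so for every $\alpha\ge2$.

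**Keywords:** Dose Finding; Dynamic Treatment Regime; Linear Programming; Minimax Regret; Statistical Query

## 1 Introduction

The right dose of a drug differs among patients and changes over time. A patient on warfarin returns to the clinic many times, and each new dose is chosen from a few measurements that describe the patient incompletely. For a single decision, Chen, Zeng and Kosorok (2016) proposed randomizing the dose over a safe interval and estimating the individualized dose rule directly, by outcome weighted learning (O-learning). This avoids modeling the outcome. They obtained the regret rate $n^{-1/(4+3d/\alpha)}$ for rules of Besov smoothness $\alpha$ in $d$ covariates. That guarantee concerns the global minimizer of a nonconvex loss, while their algorithm finds a local one. They left sequential dosing as an open problem.

Much more is now known about one decision (Kallus and Zhou, 2018; Ai et al., 2024). Write $\rho=d/\alpha$. For Hölder rules, the discretization arguments of Cesa-Bianchi et al. (2017) and Krishnamurthy et al. (2020) show that about $\varepsilon^{-(3+\rho)}$ patients suffice for regret $\varepsilon$. For several decisions, Zhao et al. (2015) developed O-learning with binary treatments. Hu and Wager (2023) studied the evaluation of a given regime with hidden states and finitely many treatments.

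The closest work is that of Kallus and Uehara (2020), who assume that transitions are smooth in a continuous action. They evaluate a regime with mean squared error $n^{-4/(T+4)}$ using products of kernels. They remove $T$ from the exponent when the observed state is Markov, its density ratios are bounded, and the nuisance functions can be estimated quickly enough. For learning, they use gradient ascent over a parametric class.

Without these extra conditions there are two obstacles. First, only a fraction of order $\phi^T$ of the patients receive all $T$ doses within $\phi$ of a given regime. The usual bias and variance calculation therefore calls for $\varepsilon^{-(2+T+\rho)}$ patients. Second, when the state is hidden, the rules cannot be optimized one visit at a time by backward induction. Their joint optimization is nonconvex, with a dimension that grows with $n$.

In this paper, we overcome both obstacles. What governs the problem is the number $m$ of doses that act directly on any one transition. If each dose is absorbed with some random error, then $m=1$, however long its effects persist. For fixed $T$, the sample size for regret $\varepsilon$ is $\varepsilon^{-k}$, with $k$ as follows.

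| Procedures | Exponent $k$ | Accuracy of the result |
|---|---|---|
| All | $2+m+\rho$ | Necessary and sufficient, up to constants |
| Proposed linear program | $2+m+m\rho$ | Sufficient, up to logarithms |
| Efficient statistical query algorithms, when $\alpha\ge 2d/(d+1)$ | $2+m+m\rho$ | Necessary and sufficient, up to $\varepsilon^{o(1)}$ |

Several tools are borrowed. Expansion in mixed differences is due to Smolyak (1963) and underlies multi-index Monte Carlo (Haji-Ali et al., 2016). We also use the polynomial coverings of Kolmogorov and Tikhomirov (1959), chaining within an algorithm (Cesa-Bianchi et al., 2017), and soft thresholding (Donoho and Johnstone, 1994). Our linear constraints are a multiscale version of no-signalling conditions (Popescu and Rohrlich, 1994), which Anantharam and Borkar (2007) brought to distributed control. Our query bound uses the correlation method of Feldman et al. (2017), and the gap resembles that in submatrix detection (Ma and Wu, 2015).

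Section 2 describes the model and the estimator, and Section 3 gives the linear program. Section 4 states their properties, and Section 5 gives the computational lower bounds. Section 6 discusses limitations. The longer proofs are in the Appendix.

## 2 Method

### 2.1 Individualized dose regimes

Let $S_t$ be the patient's condition at visit $t$, with values in an arbitrary standard Borel space. Bars denote histories, so $\bar S_t=(S_1,\dots,S_t)$. We observe only covariates $X_t\in[0,1]^d$, which are a function of $\bar S_t$. A dose $A_t\in[0,1]$ is given, and $S_{t+1}$ is drawn from $P_t(\cdot\mid\bar S_t,\bar A_t)$. The reward $R\in[0,1]$ is a function of $\bar S_{T+1}$.

Let $1\le m\le T$ and $L\ge1$. The class $\mathcal M(T,m,L)$ consists of all models for which there are sets $M_t\subset\{1,\dots,t\}$, with $|M_t|\le m$, such that

$$\|P_t(\cdot\mid\bar s,\bar a)-P_t(\cdot\mid\bar s,\bar a')\|_1\le L\sum_{u\in M_t}|a_u-a_u'|\quad\text{for all }\bar s,\bar a,\bar a'.\tag{1}$$

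Here $\|\cdot\|_1$ is the total variation norm. The dependence on $\bar s$ need only be measurable.

For example, suppose the amount absorbed at visit $t$ is $A_t$ plus an independent $N(0,\sigma^2)$ error. Let the patient respond in any way to the whole history of absorbed amounts. Then (1) holds with $m=1$ and $L=\max(1,1/\sigma)$. Larger $m$ allows for drugs given together, or for doses that interact before any noise intervenes. For $T=1$ and a binary reward, (1) is the Lipschitz condition used by Chen et al. (2016).

In the trial, each $A_t$ is uniform on $[0,1]$ and independent of the past. We observe $n$ independent copies of $(X_1,A_1,\dots,X_T,A_T,R)$. We write $E$ for expectation under this design and $\mathbb P_n$ for the sample average.

A regime $\pi$ chooses each dose from the covariate history, possibly at random. Its value $\mathcal V(\pi)$ is the mean reward when it is followed. Let $\mathcal F$ be the set of $f:[0,1]^d\to[0,1]$ in the unit Hölder ball of order $\alpha>0$. That is, with $k=\lceil\alpha\rceil-1$, the derivatives up to order $k$ are bounded by one, and those of order $k$ are $(\alpha-k)$-Hölder with constant one. Each $f\in\mathcal F^T$ defines the regime $A_t=f_t(X_t)$. The regret is

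$$\operatorname{Reg}(\pi)=\sup_{f\in\mathcal F^T}\mathcal V(f)-\mathcal V(\pi).$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(\alpha,d,m)$.

### 2.2 O-learning over many visits

We first describe a rule at every resolution. Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-\lceil j/\alpha\rceil}$, so that $|\mathcal Q_j|\le2^{d+\rho j}$. For a cube $q$, let $y_q(x)$ be $x$ minus the center of $q$, divided by its side.

A *level-$j$ polynomial* on $q\in\mathcal Q_j$ is a polynomial in $y_q$ of degree less than $\alpha$, with coefficients in $2^{-j}\mathbb Z$. Rounding the Taylor expansion of $f\in\mathcal F$ gives one that is within $C_02^{-j}$ of $f$ on $q$. At level zero we always use the zero polynomial.

A *chain* over $q\in\mathcal Q_j$ is a sequence $(p_0=0,p_1,\dots,p_j)$. Here $p_i$ is a level-$i$ polynomial on the cube of $\mathcal Q_i$ containing $q$, and $|p_i-p_{i-1}|\le3C_02^{-i}$ on that cube. Every $f\in\mathcal F$ gives a chain over every cube. By equivalence of norms on polynomials, there are at most $C$ choices of $p_i$ given $p_{i-1}$. Hence, as $f$ varies, its polynomials on all cubes up to level $j$ have at most $\exp(C_12^{\rho j})$ configurations.

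A *ladder* is an array of functions $b_{t,j}(\bar X_t)\in[0,1]$, $j\ge0$, with

$$|b_{t,j}-b_{t,j-1}|\le3C_02^{-j}.$$

Its limit as $j\to\infty$ is a regime $b_\infty$. The ladder of $f\in\mathcal F^T$ is obtained by evaluating the level-$j$ polynomial of $f_t$ at $X_t$ and clipping to $[0,1]$.

Let $k_j(\cdot,b)$ be the uniform density on the dyadic interval of length $2^{-j}$ that contains $b$. Given a ladder, put

$$\Delta_{t,0}=1,\qquad \Delta_{t,j}=k_j(A_t,b_{t,j})-k_{j-1}(A_t,b_{t,j-1}).$$

For $\mathbf j\in\{0,1,\dots\}^T$, with $|\mathbf j|=\sum_tj_t$, define

$$W_{\mathbf j}=\prod_{t=1}^T\Delta_{t,j_t},\qquad D_{\mathbf j}=E(RW_{\mathbf j}).$$

Each $\Delta_{t,j}$ is bounded by $2^j$, and its absolute value integrates over $A_t$ to at most 2. Integrating from the last visit backward gives

$$|W_{\mathbf j}|\le2^{|\mathbf j|},\qquad E|W_{\mathbf j}|\le2^T.\tag{2}$$

Theorem 1 will show that the contrasts $D_{\mathbf j}$ sum to the value, and that those which are hard to estimate are small. We therefore shrink each estimated contrast by its noise level. Set

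$$x_{\mathbf j}=C_1T2^{\rho\|\mathbf j\|_\infty}+|\mathbf j|+1,\qquad\tau_{\mathbf j}=2^{T+1}\big(2^{|\mathbf j|}x_{\mathbf j}/n\big)^{1/2},$$

and let $\eta_\tau(z)=\operatorname{sign}(z)(|z|-\tau)_+$. Our estimator $\hat f_n$ maximizes

$$\hat{\mathcal V}(f)=\sum_{\mathbf j:\,2^{|\mathbf j|}x_{\mathbf j}\le n}\eta_{\tau_{\mathbf j}}\big(\mathbb P_n[RW_{\mathbf j}(f)]\big)\tag{3}$$

over $\mathcal F^T$. The criterion depends on $f$ through finitely many configurations, so a maximizer exists. It has no bandwidth to tune, and it does not use $m$, $L$ or the sets $M_t$.

## 3 Computational Algorithm

Maximizing (3) by enumeration takes time exponential in a power of $n$. Chen et al. (2016, Lemma 1) showed that absolute and squared losses in $A-f(X)$ are inconsistent. We obtain convexity in another way, by enlarging the set of regimes.

### 3.1 A linear program

Fix an integer $J$. Let $\mathbf q=(q_1,\dots,q_T)\in\mathcal Q_J^T$, and let $\theta=(\theta_1,\dots,\theta_T)$, where $\theta_t$ is a chain over $q_t$. For $\mathbf j\in\{0,\dots,J\}^T$, let $\mathbf q^{\mathbf j}$ replace each $q_t$ by the cube of $\mathcal Q_{j_t}$ containing it. Let $\theta^{\mathbf j}$ cut each $\theta_t$ at level $j_t$.

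The unknowns are probability distributions $\pi(\theta\mid\mathbf q)$, one for each $\mathbf q$. We impose the linear constraints

$$\text{for every }\mathbf j,\text{ the law of }\theta^{\mathbf j}\text{ under }\pi(\cdot\mid\mathbf q)\text{ depends only on }\mathbf q^{\mathbf j}.\tag{4}$$

Thus coarse features of the doses may depend only on coarse features of the covariates. Denote the law in (4) by $\pi_{\mathbf j}$. Let $W_{\mathbf j}(\theta^{\mathbf j})$ be the weight formed from the clipped polynomials of $\theta^{\mathbf j}$. We define $\hat\pi_n$ as a maximizer, subject to (4), of

$$\sum_{|\mathbf j|\le J}\ \sum_{\mathbf q^{\mathbf j},\theta^{\mathbf j}}\pi_{\mathbf j}(\theta^{\mathbf j}\mid\mathbf q^{\mathbf j})\ \mathbb P_n\big[R\,I(\bar X_T\in\mathbf q^{\mathbf j})\,W_{\mathbf j}(\theta^{\mathbf j})\big].\tag{5}$$

There are $2^{O(JT)}$ variables and constraints. We will take $J=O(\log n)$, so the program can be solved in time $n^{O(T)}$.

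### 3.2 Administering the solution

Although $\pi$ is indexed by future covariates, it can be followed in real time. Apply (4) with $\mathbf j=(J,\dots,J,0,\dots,0)$. Level zero has only one cube and one chain, so the law of $(\theta_1,\dots,\theta_t)$ depends only on $(q_1,\dots,q_t)$.

At visit $t$, find the cube $q_t$ containing $X_t$. Draw $\theta_t$ from its conditional law given the earlier chains. Evaluate its last polynomial at $X_t$, clip to $[0,1]$, and give that dose. We identify $\pi$ with this randomized regime.

## 4 Theoretical Results

Our first result shows that the approximation errors at different transitions multiply.

**Theorem 1**—For each model in $\mathcal M(T,m,L)$, there is a family $\mathcal P$ of at most $(m+1)^T$ partitions of $\{1,\dots,T\}$ into blocks of size at most $m$, such that every ladder satisfies

$$|D_{\mathbf j}|\le C^T\max_{\mathcal B\in\mathcal P}\prod_{B\in\mathcal B}\min\big(1,L2^{-\max_{t\in B}j_t}\big)\le(CL)^T2^{-|\mathbf j|/m}.\tag{6}$$

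Moreover, $\mathcal V(b_\infty)=\sum_{\mathbf j}D_{\mathbf j}$.

*Proof:* For $\omega\in[0,1]^T$, let $g_{t,j}$ be the point at relative position $\omega_t$ in the dyadic interval of length $2^{-j}$ containing $b_{t,j}$. Then $|g_{t,j}-g_{t,j-1}|\le C2^{-j}$.

Let $I=\{t:j_t\ge1\}$. For $\sigma\in\{0,1\}^I$, let $g^\sigma$ be the regime that uses $g_{t,j_t-1+\sigma_t}$ for $t\in I$ and $g_{t,0}$ otherwise. Write $\nabla_t$ for the value at $\sigma_t=1$ minus the value at $\sigma_t=0$. Expanding $W_{\mathbf j}$ and changing measure gives

$$D_{\mathbf j}=\int\Big(\prod_{t\in I}\nabla_t\Big)\mathcal V(g^\sigma)\,d\omega.$$

Now $\mathcal V(g^\sigma)=E\{(K_1\cdots K_TR)(S_1)\}$, where

$$(K_u\varphi)(\bar s_u)=\int\varphi(\bar s_u,s)\,P_u(ds\mid\bar s_u,g_1^\sigma,\dots,g_u^\sigma).$$

As operators on bounded functions, $\|K_u\|\le1$. By (1), $\|\nabla_tK_u\|\le CL2^{-j_t}$ if $t\in M_u$, and $\nabla_tK_u=0$ otherwise.

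For each $t\in I$ in turn, apply the identity

$$\nabla_t(F_1\cdots F_T)=\sum_u(F_1\cdots F_{u-1})\big|_{\sigma_t=1}\,(\nabla_tF_u)\,(F_{u+1}\cdots F_T)\big|_{\sigma_t=0}.$$

We obtain one term for each map $e:I\to\{1,\dots,T\}$ with $t\in M_{e(t)}$ for all $t$. In that term, $K_u$ carries the differences in $B=e^{-1}(u)$. If $B$ is nonempty, this factor has norm at most $2^{|B|}\min(1,CL2^{-\max_{t\in B}j_t})$.

The nonempty sets $e^{-1}(u)$ and the singletons outside $I$ form a partition with blocks of size at most $m$. Let $\mathcal P$ collect all such partitions. By the arithmetic–geometric mean inequality, the number of pairs $(I,e)$ is

$$\prod_t\big(1+\#\{u:t\in M_u\}\big)\le(m+1)^T.$$

This proves (6), so the series converges absolutely. Its sum over $\{0,\dots,J\}^T$ telescopes to the value of $(g_{t,J})_t$, averaged over $\omega$. By (1), this is within $CTL2^{-J}$ of $\mathcal V(b_\infty)$. ∎

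The next theorem gives the minimax regret. It has no logarithmic factors, and it holds for all $n$, $T$ and $L$.

**Theorem 2**—Let $\kappa=2+m+\rho$ and $\varepsilon_n=(L^{T+\rho}/n)^{1/\kappa}$. Then

$$c\min(1,\varepsilon_n)\le\inf_{\hat\pi}\sup_{\mathcal M(T,m,L)}E\operatorname{Reg}(\hat\pi)\le\sup_{\mathcal M(T,m,L)}E\operatorname{Reg}(\hat f_n)\le C^T\varepsilon_n,$$

where the infimum is over all regimes estimated from the trial.

For small $\varepsilon$, the required sample size therefore lies between $cL^{T+\rho}\varepsilon^{-\kappa}$ and $C^TL^{T+\rho}\varepsilon^{-\kappa}$. Each further visit costs a factor of order $L$, as a treatment with finitely many options would. The exponent $2+T+\rho$ suggested by product kernels is necessary only when $m=T$. The same estimator attains the rate for every $m$.

**Theorem 3**—Let $\kappa_1=2+m+m\rho$, and choose $2^J\asymp(n/\log n)^{m/\kappa_1}$. For $n\ge2$, with $C$ now depending also on $T$ and $L$,

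$$\sup_{\mathcal M(T,m,L)}E\operatorname{Reg}(\hat\pi_n)\le C(\log n)^{T-1}\Big(\frac{\log n}{n}\Big)^{1/\kappa_1}.$$

When $m=1$, we have $\kappa_1=\kappa=3+\rho$. The linear program then attains the minimax exponent, which is that of a single visit.

## 5 Limits of Efficient Computation

For $m\ge2$, the exponents in Theorems 2 and 3 differ. We show that a gap is unavoidable in the statistical query model (Kearns, 1998; Feldman et al., 2017).

In this model, an algorithm chooses functions $G$ of one patient's record, with values in $[0,1]$. It may do so adaptively and at random. For each query, it receives any number within

$$\max\big\{1/n,\ \sqrt{p(1-p)/n}\big\}$$

of $p=EG$. This tolerance represents the accuracy of an average over $n$ patients. We call the algorithm *efficient* if it makes polynomially many queries. The linear program is efficient in this sense, and Appendix B shows that Theorem 3 remains true with such answers. Define

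$$\rho_*=\min\Big\{\rho,\ \frac{1+\max(d,\rho)}2\Big\}.$$

**Theorem 4**—Fix $T$, $m$, $L$ and $\delta>0$. There is $c>0$ such that the following holds for all large $n$. Every algorithm making at most $\exp(n^c)$ queries has, for some model in $\mathcal M(T,m,L)$ and some valid answers, expected regret at least

$$n^{-1/(2+m+m\rho_*)-\delta}.$$

If $m\ge2$, then $m\rho_*>\rho$. Hence **efficient statistical query algorithms attain the minimax exponent if and only if $m=1$.** Furthermore, $\rho_*=\rho$ exactly when $\alpha\ge2d/(d+1)$. In that range, Theorems 3 and 4 match for every $m$.

The dependence of the running time on $T$ is also unavoidable. Assume that no randomized algorithm decides whether a graph on $K$ vertices has a clique of size $T$ in time $g(T)K^{o(T)}$, for any computable $g$. This follows from the randomized exponential time hypothesis, by the reduction of Chen, Huang, Kanj and Xia (2006).

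**Theorem 5**—Under this assumption, let $\beta>0$ and let $g$ be computable. No procedure with expected regret at most $g(T)n^{-\beta}$ on $\mathcal M(T,1,1)$, for all $T$ and $n$, can learn and administer its regime in time $g(T)n^{o(T)}$.

## 6 Discussion

Under (1), the number of visits does not enter the exponent of the sample size, but it does enter the exponent of the running time. Direct interaction between doses has a separate cost: it opens a gap between what the data determine and what efficient query algorithms can learn.

These results are theoretical, and we report no numerical study. The factor $L^T$ is necessary, so long trials will need further structure to be practical. We use Hölder balls, which are narrower than the Besov classes of Chen et al. (2016). The covariates may summarize earlier measurements, but (1) prevents them from recording earlier doses exactly. We have not treated observational data with unknown dose densities.

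Theorem 4 is unconditional, but it applies only to statistical query algorithms. When $m\ge2$ and $\alpha<2d/(d+1)$, we have only placed their best exponent between $2+m+m\rho_*$ and $2+m+m\rho$. We also do not know whether the logarithms in Theorem 3 can be removed in polynomial time.

## APPENDIX

The *core* of a cube is the concentric cube with half its side. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported inside $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. We use the following scaling fact. Take smooth bumps with uniformly bounded derivatives, place them on disjoint cubes of side $b\le1$, and multiply them by $b^\alpha$. Their sum has Hölder norm at most $C$.

### A Proof of Theorem 2

**Stochastic error.** For real $D$ and $z$,

$$|\eta_\tau(D+z)-D|\le\min(|D|,2\tau)+(|z|-\tau)_+.$$

Indeed, if $|z|\le\tau$, then $\eta_\tau(D+z)$ lies between $0$ and $D$ and within $2\tau$ of $D$. The general case follows because $\eta_\tau$ is 1-Lipschitz.

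Let $Z_{\mathbf j}=\sup_f|(\mathbb P_n-E)RW_{\mathbf j}(f)|$. The supremum involves at most $\exp(C_1T2^{\rho\|\mathbf j\|_\infty})$ functions. By (2), each is bounded by $2^{|\mathbf j|}$ and has variance at most $2^{T+|\mathbf j|}$. For $y\ge0$, Bernstein's inequality and a union bound give, with probability at least $1-e^{-|\mathbf j|-y}$,

$$Z_{\mathbf j}\le\big\{2^{T+1+|\mathbf j|}(x_{\mathbf j}+y)/n\big\}^{1/2}+2^{|\mathbf j|}(x_{\mathbf j}+y)/n.$$

For an index retained in (3), the right side is at most $\tau_{\mathbf j}+2^T(2^{|\mathbf j|}/n)^{1/2}(\sqrt y+y)$. Hence

$$E(Z_{\mathbf j}-\tau_{\mathbf j})_+\le C2^T(\sqrt2/e)^{|\mathbf j|}n^{-1/2},$$

and these bounds sum to at most $C^Tn^{-1/2}$. For an omitted index, $|D_{\mathbf j}|\le2^T\le\tau_{\mathbf j}$. Also $x_{\mathbf j}\le CT2^{\rho\|\mathbf j\|_\infty}$. Theorem 1 now gives

$$E\sup_f|\hat{\mathcal V}(f)-\mathcal V(f)|\le C^T\Big\{n^{-1/2}+\max_{\mathcal B\in\mathcal P}\sum_{\mathbf j}\min(u_{\mathbf j},v_{\mathbf j})\Big\},\tag{7}$$

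where

$$u_{\mathbf j}=\prod_{B\in\mathcal B}\min\big(1,L2^{-\max_{t\in B}j_t}\big),\qquad v_{\mathbf j}=\big(2^{|\mathbf j|+\rho\|\mathbf j\|_\infty}/n\big)^{1/2}.$$

**Summation.** Fix $\mathcal B$. For $0<\beta<1/(2+m)$, we use $\min(u,v)\le u^{1-2\beta}v^{2\beta}$. Let $\gamma_\beta(y)=y^\beta$ for $y\le1$, and $\gamma_\beta(y)=y^{\beta(2+m)-1}$ for $y>1$. Summing over the indices in a block $B$ whose maximum is $l$ gives

$$\min(1,L2^{-l})^{1-2\beta}\sum_{\max_{t\in B}j_t=l}2^{\beta\sum_{t\in B}j_t}\le C_\beta L^{\beta|B|}\gamma_\beta(2^l/L).$$

Moreover, $\sum_l\gamma_\beta(2^l/L)\le C_\beta$.

Consider the indices with $\|\mathbf j\|_\infty=k$, and put $y=2^k/L$. Choose a block attaining the maximum, and sum freely over the other blocks. This yields

$$\sum_{\|\mathbf j\|_\infty=k}\min(u_{\mathbf j},v_{\mathbf j})\le C_\beta^T\,\varepsilon_n^{\kappa\beta}\,y^{\rho\beta}\gamma_\beta(y).\tag{8}$$

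For $y\le1$, take $\beta=1/\kappa$. These terms sum to at most $C^T\varepsilon_n$.

For $y>1$, the right side of (8) equals $C_\beta^T\varepsilon_n(\varepsilon_ny)^{\kappa\beta-1}$. Since $\rho>0$, we can fix

$$0<\beta_-<1/\kappa<\beta_+<1/(2+m).$$

Use $\beta_+$ when $\varepsilon_ny\le1$ and $\beta_-$ otherwise. Both series are geometric, with sums at most $C^T\varepsilon_n$. Finally, $n^{-1/2}\le\varepsilon_n$, and the regret is at most twice the supremum in (7). This proves the upper bound.

**Lower bound.** Let $X_1$ be uniform, and let $X_t=X_1$ for all $t$. Take $c_1$ small and $h\le c_1/L$. Divide $[0,1]^d$ into $N=\lfloor(c_1/h)^{1/\alpha}\rfloor^d\ge ch^{-\rho}$ equal cubes. For $\omega\in\{0,1\}^N$, the function $f_\omega=2h\sum_q\omega_q\chi(y_q)$ lies in $\mathcal F$.

At each visit $t\le T-m$, generate a hidden Bernoulli variable $Z_t$ with mean $(1-La_t/2)_+$. Let $R$ be Bernoulli with mean $1/2+G_\omega\prod_{t\le T-m}Z_t$, where

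$$G_\omega=\frac L2\Big(h-\max\big\{a_{T-m+1},\dots,a_{T-1},|a_T-f_\omega(X_1)|\big\}\Big)_+.$$

Condition (1) holds, with $M_T$ the last $m$ visits. The regime $(0,\dots,0,f_\omega)$ attains the largest possible conditional mean, $1/2+Lh/2$, at every covariate value.

Suppose $\omega$ and $\omega'$ differ only at $q$. The Bernoulli means lie in $[1/2,3/4]$, and $\int_0^1(1-La/2)_+^2\,da\le1/L$. The Kullback–Leibler divergence between the two trials is therefore at most

$$CnN^{-1}L^{-(T-m)}(Lh)^2h^m\le C(Lh/\varepsilon_n)^\kappa.$$

Choose $Lh=c\min(1,\varepsilon_n)$, with $c$ small enough that this is at most $1/2$. By Pinsker's inequality, the two laws then have common mass at least $1/2$.

Under any regime, the law of the doses given $X_1$ does not depend on $\omega$. On the core of $q$, the functions $G_\omega$ and $G_{\omega'}$ are never both positive. So the two conditional regrets there are nonnegative and sum to at least $Lh/2$. Each core has probability $2^{-d}/N$. Averaging over $\omega$ and summing over $q$, as in Assouad's argument, gives expected regret at least $2^{-d}Lh/8$. ∎

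### B Proof of Theorem 3

Constants here may depend on $T$ and $L$. Let $\hat U(\pi)$ be the objective (5), and let $U(\pi)$ be the same expression with $E$ in place of $\mathbb P_n$.

Fix a feasible $\pi$, and carry out Section 3.2 using independent random seeds. Given the seeds, $\theta_t$ is a function of $\bar X_t$. Its clipped polynomials, evaluated at $X_t$ and held constant after level $J$, form a ladder. For each covariate sequence, the law of $\theta$ over the seeds is $\pi(\cdot\mid\mathbf q)$. Averaging Theorem 1 over the seeds therefore gives

$$|U(\pi)-\mathcal V(\pi)|\le C\sum_{|\mathbf j|>J}2^{-|\mathbf j|/m}\le CJ^{T-1}2^{-J/m}.\tag{9}$$

Put $\mu_{\mathbf j}=E\{I(\bar X_T\in\mathbf q^{\mathbf j})|W_{\mathbf j}(\theta^{\mathbf j})|\}$. Averaging (2) over the seeds, and counting cubes, we obtain

$$\sum_{\mathbf q^{\mathbf j},\theta^{\mathbf j}}\pi_{\mathbf j}\,\mu_{\mathbf j}\le2^T,\qquad\sum_{\mathbf q^{\mathbf j},\theta^{\mathbf j}}\pi_{\mathbf j}=\prod_t|\mathcal Q_{j_t}|\le C2^{\rho|\mathbf j|}.\tag{10}$$

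Let $\lambda=(\log n)/n$. There are polynomially many sample averages in (5). Each has summands bounded by $2^{|\mathbf j|}$, with variance at most $2^{|\mathbf j|}\mu_{\mathbf j}$. By Bernstein's inequality, with probability at least $1-1/n$, each has error at most

$$C\big\{(2^{|\mathbf j|}\mu_{\mathbf j}\lambda)^{1/2}+2^{|\mathbf j|}\lambda\big\}.\tag{11}$$

In the query model, (11) follows by querying the positive and negative parts of each summand, divided by $2^{|\mathbf j|}$.

By (10), (11) and the Cauchy–Schwarz inequality, simultaneously for all feasible $\pi$,

$$|\hat U(\pi)-U(\pi)|\le C\sum_{|\mathbf j|\le J}\big\{(2^{(1+\rho)|\mathbf j|}\lambda)^{1/2}+2^{(1+\rho)|\mathbf j|}\lambda\big\}\le CJ^{T-1}\lambda^{1/\kappa_1}.$$

The last step uses $2^{(1+\rho)J}\lambda\asymp\lambda^{2/\kappa_1}$. The bound (9) has the same order.

For $f\in\mathcal F^T$, let $\pi_f(\cdot\mid\mathbf q)$ be the point mass at the chains of $f_1,\dots,f_T$. Cutting such a chain gives the chain of the same rule over the larger cube, so $\pi_f$ satisfies (4). By (1), $|\mathcal V(\pi_f)-\mathcal V(f)|\le C2^{-J}$. The theorem now follows from $\hat U(\hat\pi_n)\ge\hat U(\pi_f)$, since the exceptional event adds at most $1/n$. ∎

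### C Proof of Theorem 4

We first construct random dose-response surfaces that have smooth optimal rules and are nearly orthogonal with very high probability.

**Lemma 1**—Fix an integer $\ell\ge1$, on which all constants may depend. For a small $c_0$ and every large even $\Lambda$, put $h=c_0\Lambda^{-\ell\alpha}$. There is a random function $\varphi:[0,1]^d\times[0,1]\to[-1,1]$ such that:

(i) $\varphi$ and $-\varphi$ have the same law;

(ii) $\varphi(x,\cdot)$ is $C/h$-Lipschitz;

(iii) some $f\in\mathcal F$, depending on $\varphi$, has $\int\varphi(x,f(x))\,dx\ge c$;

(iv) for an independent copy $\varphi'$, we have $|\int\varphi\varphi'|\le C\Lambda^{d+2}h^{1+\rho_*}$, except with probability $Ce^{-\Lambda}$.

*Proof.* Let generation zero be the cube $[0,1]^d$. Obtain generation $k+1$ by dividing the core of each generation-$k$ cube into cubes of side $\Lambda^{-k-1}$. Call the cubes of generation $\ell$ *leaves*. Their total volume is $2^{-d\ell}$.

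Take independent $(\xi_q,\zeta_q)$ uniform on $[-1,1]^{1+d}$, and define

$$g=\frac12+c_0\sum_{k<\ell}\Lambda^{-k\alpha}\sum_{q\text{ in generation }k}\chi(y_q)(\xi_q+\zeta_q\cdot y_q).$$

Choose an odd integer $r$ with $2r\ge d\ell^2$. Let $\psi$ be the $r$th derivative of a nonzero even smooth function supported in $[-1,1]$. Then $\psi$ is odd. Scale it so that $\max|\psi|=\psi(z_0)=1$ for some $z_0$. With independent uniform signs $s_q$, put

$$\varphi(x,a)=\sum_{\text{leaves }q}s_q\,\chi(2y_q)\,\psi\Big(\frac{a-g(x)}h\Big),\qquad f=g+hz_0\sum_{\text{leaves }q}s_q\chi(y_q).$$

For small $c_0$, the scaling fact gives $f\in\mathcal F$. We also have $1/4\le g\le3/4$ and $h\le1/4$. On a leaf, $\varphi(x,f(x))=\chi(2y_q)$. This proves (i)–(iii).

For (iv), let primes denote the independent copy. On a generation-$k$ cube $q$, the contribution of the earlier generations to $g-g'$ is affine. Write it as $c_0\Lambda^{-k\alpha}(u_q+w_q\cdot y_q)$, with $(u_q,w_q)=0$ at generation zero. Let $\tilde\xi=\xi-\xi'$ and $\tilde\zeta=\zeta-\zeta'$. If a child $v$ of $q$ is centered where $y_q=y$, then

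$$u_v=\Lambda^\alpha\{u_q+\tilde\xi_q+(w_q+\tilde\zeta_q)\cdot y\},\qquad w_v=\Lambda^{\alpha-1}(w_q+\tilde\zeta_q).\tag{12}$$

Let $H=\Lambda^{1/\ell}$. Call $q$ *close* if $|u_q|\le H$ and $\|w_q\|_1\le H$. We count the close leaves, and then show that the others contribute little.

For large $\Lambda$, the parent $q$ of a close cube is close. If $\alpha>1$, then (12) bounds both $|u_q|$ and $\|w_q\|_1$ by $2d+2H\Lambda^{1-\alpha}$. If $\alpha\le1$, then $\|w_q\|_1$ and $\|w_q+\tilde\zeta_q\|_1$ are always at most $2d\ell$, and $|u_q|\le2+2d\ell+H\Lambda^{-\alpha}$. All these bounds are eventually below $H$.

Condition on the variables of the generations before $k$. The coordinates of $(\tilde\xi_q,\tilde\zeta_q)$ are independent, with densities at most $1/2$. By (12), a given child of $q$ is close with probability at most $H\Lambda^{-\alpha}\min(1,H\Lambda^{1-\alpha})^d$. The expected number of close children of $q$ is thus at most

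$$\mu=H^{d+1}\Lambda^\nu,\qquad\nu=\{d-\alpha-d(\alpha-1)_+\}_+.$$

These counts are conditionally independent across $q$, and each is at most $\Lambda^d$. Let $N_k$ be the number of close cubes in generation $k$. Since $e^z\le1+2z$ on $[0,1]$, the conditional mean of $\exp(N_{k+1}/\Lambda^d)$ is at most $\exp(2\mu N_k/\Lambda^d)$. Hence $N_{k+1}\le2\mu N_k+\Lambda^{d+1}$, except with probability $e^{-\Lambda}$. Iterating, we have, except with probability $\ell e^{-\Lambda}$,

$$N_\ell\le C\Lambda^{2d+2+\ell\nu}.\tag{13}$$

Now put $\Psi(z)=\int\psi(a)\psi(a+z)\,da$. Then

$$\int\varphi\varphi'=h\Lambda^{-d\ell}\sum_{\text{leaves }q}s_qs_q'I_q,\qquad I_q=\int\chi(2y)^2\,\Psi(u_q+w_q\cdot y)\,dy.$$

The function $\Psi$ is the $2r$th derivative of a smooth function supported in $[-2,2]$. If $\|w_q\|_1>H$, integration by parts along the largest coordinate of $w_q$ gives $|I_q|\le CH^{-2r}\le C\Lambda^{-d\ell}$. If $\|w_q\|_1\le H<|u_q|$, then $I_q=0$ for large $\Lambda$. The leaves that are not close therefore contribute at most $C$ to the sum.

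For close leaves, $|I_q|\le C$, and the signs are independent of $(g,g')$. By Hoeffding's inequality, they contribute at most $C(\Lambda N_\ell)^{1/2}$, except with probability $2e^{-\Lambda}$. With (13), this gives

$$\Big|\int\varphi\varphi'\Big|\le Ch\Lambda^{d+2}\Lambda^{-\ell(d-\nu/2)}.$$

Since $(d-\nu/2)/\alpha=\rho_*$, (iv) follows. ∎

**The models.** Draw independent copies $\varphi_1,\dots,\varphi_m$. Let the $X_t$ be independent and uniform, whatever the doses. Let $R$ be Bernoulli with mean

$$\frac12\Big\{1+c_1h\prod_{t=1}^m\varphi_t(X_t,A_t)\Big\}.$$

By (ii), this model is in $\mathcal M(T,m,L)$ for small $c_1\le1$. By (iii), some member of $\mathcal F^T$ has value at least $1/2+ch$. By (i), the value of any fixed regime, averaged over the draw, is $1/2$.

Let $P_0$ be the law of a record when $R$ is an independent fair coin. The drawn model has density $1+\Phi$ relative to $P_0$, where

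$$\Phi=c_1h(2R-1)\prod_{t\le m}\varphi_t(X_t,A_t),\qquad|\Phi|\le1/4.$$

Use inner products in $L^2(P_0)$. By (iv), two independent draws satisfy

$$|\langle\Phi,\Phi'\rangle|\le\Gamma:=C\Lambda^{m(d+2)}h^{2+m+m\rho_*},$$

except with probability $Ce^{-\Lambda}$. Note that $\Lambda^{m(d+2)}\asymp h^{-m(d+2)/(\ell\alpha)}$. First take $\ell$ large, depending on $\delta$. Then take the smallest even $\Lambda$ with $\Gamma\le1/(8n)$. For large $n$, we have $h\ge n^{-1/(2+m+m\rho_*)-\delta/2}$, and $\Lambda$ is at least a fixed positive power of $n$.

**One query.** Fix $G$, and let $p_0$ be its mean under $P_0$. If $G$ is $P_0$-almost surely constant, then $p_0$ is the exact answer. Otherwise let $G^\circ$ be $G$ standardized under $P_0$. Since $1+\Phi\ge1/2$, the true mean $p$ satisfies

$$p(1-p)\ge p_0(1-p_0)/4\ge\operatorname{var}_0(G)/4.$$

So $p_0$ is a valid answer whenever $|\langle G^\circ,\Phi\rangle|\le1/(2\sqrt n)$.

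Let $\mathcal E$ be the event, over the draw, that $\langle G^\circ,\Phi\rangle>1/(2\sqrt n)$. With expectations taken over the draw, the Cauchy–Schwarz inequality gives

$$\frac{P(\mathcal E)^2}{4n}\le\|E(\Phi I_{\mathcal E})\|^2=E\{\langle\Phi,\Phi'\rangle I_{\mathcal E}I_{\mathcal E'}\}\le\Gamma P(\mathcal E)^2+Ce^{-\Lambda}.$$

Thus $P(\mathcal E)\le C\sqrt n\,e^{-\Lambda/2}$. The same bound holds for the opposite sign.

**All queries.** Answer each query with its mean under $P_0$ when this is valid, and with its true mean otherwise. Fix the algorithm's random seed. Its run on the $P_0$ means determines a list of queries and a regime $\pi_0$, none of which depends on the draw.

For small $c$, a union bound over the $\exp(n^c)$ queries shows that the algorithm returns $\pi_0$ with probability $1-o(1)$, uniformly in the seed. All values are within $h$ of $1/2$, so the average value of its output is $1/2+o(h)$. Its average regret is therefore at least $ch/2$, and some draw attains this bound. ∎

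### D Proof of Theorem 5

Take a graph on $K$ vertices, without loops, and let $T\ge2$. Divide $[0,1]$ into $K$ equal intervals, one for each vertex. Let $v(a)$ be the vertex whose interval contains $a$, and let $\lambda(a)$ be half the distance from $a$ to the nearest interval endpoint.

The covariates are constant. At visit $t$, a hidden variable $Z_t$ equals $v(a_t)$ with probability $\lambda(a_t)$ and is blank otherwise. Condition (1) holds with $m=L=1$ within each interval. It holds across intervals because $\lambda$ vanishes at the endpoints. Let $R$ be the fraction of pairs $s<t$ for which $Z_s$ and $Z_t$ are adjacent vertices.

If there is a clique of size $T$, the midpoints of its intervals give the value $(4K)^{-2}$. Any doses whose vertices do not form such a clique lose at least $(4K)^{-2}\binom T2^{-1}$.

Simulate a trial of size $n=\lceil\{16K^2T^2g(T)\}^{1/\beta}\rceil$, learn a regime, and administer it once. If a clique exists, the regret bound implies that the resulting vertices form one with probability at least $1/2$. This can be checked directly. The total time is $g'(T)K^{o(T)}$ for a computable $g'$, contrary to the assumption. ∎
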